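# A Tight Logarithmic Barrier for Learning Multi-page Cascade Menus

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dhingra, Verma, Reiffers-Masson and Kavitha proposed the Online Greedy Algorithm (OGA) for learning a revenue-optimal multi-page menu. We ask how far its speed of convergence can be improved when customers browse from top to bottom with the same patience on every page. Speed is measured by the exponent at which the probability of a late mistake decays. We first find the best exponent that an almost surely convergent algorithm can have on a given instance. If all model probabilities lie in $[b,1-b]$ for a fixed $b$, it is exponentially small in the number of items. Our main result is that no single algorithm attains this benchmark. For small $b$ and suitable prices, every algorithm loses a factor $(\frac12-o(1))\log(1/b)$ on an open set of instances, already with three items. OGA with pooled patience estimates loses at most $O(\log(1/b))$ for all prices and menu sizes, so its worst-case loss is optimal up to an absolute constant. Near ties between menus its loss is at most $4+o(1)$, and an example shows that 4 is sharp.**

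***Keywords*—cascade model, online learning, greedy algorithm, large deviations, lower bounds**

## I. Introduction

A menu that lists every item gives its owner some information about all of them, since a few customers read to the end. Dhingra et al. [1] use this to learn without deliberate exploration. Their algorithm, OGA, always displays the menu that is optimal for its current estimates. For a single page, they show that it makes its last mistake in finite time with probability one [1, Theorem 3]. They also give a number of customers after which it is correct with probability $1-\alpha$ [1, Proposition 4]. That number is governed by the smallest probability of viewing an item, so it grows exponentially with the length of the menu.

One might expect a much better guarantee from an algorithm that moves rarely seen items to the top. We show that, as $\alpha\to0$, little can be gained by any algorithm that keeps almost sure convergence and is not tuned to $\alpha$. We also show that the possible gains cannot all be obtained by the same algorithm.

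**Our model:** We use the Look Only Ahead (LoA) model of [1] with a common within-page quitting probability. This is the setting in which the index rule used by OGA is optimal. Prices and classes are known. The designer sees where each customer stops and whether a purchase is made.

**Organization and Main Results:** Section II defines the model and the error exponent. Section III determines the best exponent $D(\theta)$ of a convergent algorithm on an instance $\theta$. Section IV contains the main lower bound and the matching guarantee. Over instances with probabilities in $[b,1-b]$, the smallest possible worst-case loss relative to $D$ is $\Theta(\log(1/b))$, and OGA with pooled estimates achieves this order. Section V shows that its loss near ties can approach 4. Section VI concludes, and the proofs are in Section VII.

**Related Work:** The index rule for one page is due to Kempe and Mahdian [2], and [1] extends it to pages of classes. Learning in cascade models has mostly been studied through expected regret [3], [4]. Slivkins, Xu and Zuo [5] characterize when greedy algorithms have sublinear regret in structured bandits. Fan and Glynn [6] derive lower bounds on regret tails by changes of measure. These results do not give the exponent of the last mistake, and we know of no earlier lower bound on it for cascade models.

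The closest impossibility results concern fixed-budget best-arm identification. Carpentier and Locatelli [7] prove a loss logarithmic in the number of arms. Degenne [8] studies the ratio between an algorithm's error exponent and an instance-wise benchmark, and shows that the best static allocation cannot be matched everywhere even for two Bernoulli arms. We adopt this way of measuring loss. In our problem, every suboptimal menu displayed counts as a mistake. The obstruction comes from censored observations, and its order does not depend on the number of items.

Our changes of measure descend from those of Bahadur [9] and Hoeffding [10]. The analysis of OGA uses the square-root likelihood argument of [11], [12], and a comparison of divergences as in [13]. The example in Section V uses the near-extremal function of Hardy's inequality [14].

## II. Menu of Menus with LoA Browsing

There are $n\ge2$ items, divided into $C$ classes of sizes $I_1,\dots,I_C$. Item $i$ has price $w_i>0$ and attraction probability $\beta_i$. A menu $\Pi$ gives each class one page, orders the pages, and orders the items on each page.

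A customer who views item $i$ buys it and leaves with probability $\beta_i$. Otherwise she quits before the next item with probability $\gamma$ if that item is on the same page, and with probability $\gamma_0$ if it is on the next page.

**Coins:** Collect the $\beta_i$, $\gamma$ and $\gamma_0$ in a vector $\theta\in(0,1)^m$, omitting a quitting probability that is never used. We regard each coordinate as a coin, where heads ends the session. A menu is then a sequence $j_1,\dots,j_M$ of $M=2n-1$ coins, in which attraction and quitting coins alternate.

The observation $Y\in\{1,\dots,M+1\}$ is the position of the first head, with $Y=M+1$ if there is none. For parameters $x\in[0,1]^m$, its law is given by
$$P_{x,\Pi}(l)=x_{j_l}\prod_{k<l}(1-x_{j_k}),\qquad l\le M .$$
The probability of passing through the whole menu,
$$q=q(\theta):=\prod_{l\le M}(1-\theta_{j_l}),$$
is the same for all menus. Throughout, $0<b\le\frac12$ and logarithms are natural. If $\theta\in[b,1-b]^m$, every outcome has probability at least $bq$.

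**Index rule:** By [1, Theorem 2], which builds on [2], every revenue-optimal menu for $\theta\in(0,1)^m$ lists the items of a page in non-increasing order of $h_i$, and the pages in non-increasing order of $\tilde h_c$, where
$$h_i=\frac{\beta_iw_i}{1-(1-\gamma)(1-\beta_i)},\qquad \tilde h_c=\frac{V_c}{1-(1-\gamma_0)(1-\gamma)^{I_c-1}\prod_{i\in c}(1-\beta_i)}. \tag{1}$$
Here $V_c$ is the expected revenue that the sorted page $c$ earns from a customer who enters it.

**Cells:** Call $\theta\in(0,1)^m$ *regular* if it has a unique optimal menu $\Pi^*(\theta)$. The *cell* $K_\Pi\subseteq[0,1]^m$ is the closure of the set of regular $\theta$ with $\Pi^*(\theta)=\Pi$. By continuity, $\Pi$ is optimal throughout $K_\Pi$.

Distinct menus have distinct revenue polynomials. To see this, set $\gamma=\gamma_0$ and give zero attraction to all items except one whose position differs. Hence the regular points form a dense open set, and the cells cover $[0,1]^m$.

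**Error exponent:** An algorithm $A$ chooses the menu $\Pi(t)$ for customer $t$ from past observations, possibly at random. For regular $\theta$, let $\tau$ be the last time at which $\Pi(t)\ne\Pi^*(\theta)$. The algorithm is *convergent* if $\tau<\infty$ almost surely for every regular $\theta$. Its *error exponent* is
$$E_A(\theta)=\liminf_{t\to\infty}-\frac1t\log\mathbb P_\theta(\tau\ge t).$$
Let $t_0(\alpha)$ be the least $t$ with $\mathbb P_\theta(\tau\ge t)\le\alpha$, the quantity studied in [1, Proposition 4]. Then
$$\limsup_{\alpha\to0}\frac{t_0(\alpha)}{\log(1/\alpha)}=\frac1{E_A(\theta)}. \tag{2}$$
A factor lost in the exponent is therefore the same factor in the number of customers needed at high confidence.

## III. The Best Exponent on a Given Instance

Fix a regular $\theta$ and write $\Pi^*=\Pi^*(\theta)$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. By the chain rule,
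$$\mathrm{KL}_\Pi(x):=\mathrm{KL}(P_{x,\Pi}\|P_{\theta,\Pi})=\sum_{l\le M}P_{x,\Pi}(Y\ge l)\,\mathrm{kl}(x_{j_l},\theta_{j_l}). \tag{3}$$

**Definition III.1.** A pair $(\Pi,x)$ is *confusing* if there is a menu $\Pi'\ne\Pi^*$ with $x\in K_{\Pi'}$ and $\Pi\in\{\Pi',\Pi^*\}$. Let $D(\theta)$ be the minimum of $\mathrm{KL}_\Pi(x)$ over confusing pairs.

The two choices of $\Pi$ describe two kinds of late mistake. Data resembling $x$ can keep the wrong menu $\Pi'$ in place, or they can dislodge the right menu $\Pi^*$.

**Theorem 1. [Benchmark]** Let $\theta$ be regular.

(i) The maximum of $E_A(\theta)$ over convergent algorithms $A$ equals $D(\theta)$, and $D(\theta)>0$.

(ii) If $\theta\in[b,1-b]^m$, then $D(\theta)\le b^{-5}\log(1/b)\,q$. Consequently, every convergent algorithm satisfies
$$\limsup_{\alpha\to0}\frac{t_0(\alpha)}{\log(1/\alpha)}\ \ge\ \frac{b^5}{\log(1/b)}\,(1-b)^{-(2n-1)}.\qquad\diamondsuit$$

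Proof: Appendix (VII-A). ■

**Remark:** The exponential dependence on menu length in [1] is thus shared by every convergent algorithm, however much it explores. The algorithm that attains the maximum in (i) converges on all regular instances, but it is designed for one particular $\theta$.

## IV. Learning the Optimal Ranking on All Instances

We now ask how close a single algorithm can stay to $D$.

**Theorem 2. [Barrier]** For every $\eta>0$ there is $b_0>0$ with the following property. Take any class structure with $n\ge3$ items and at least two items per class. Number the items class by class and set $w_i=2^{n-i}$. For every $b<b_0$ and every algorithm $A$, there is a nonempty open set of regular instances in $(b,1-b)^m$ on which
$$E_A(\theta)\le\frac{2+\eta}{\log(1/b)}\,D(\theta).\qquad\diamondsuit$$

Proof: Appendix (VII-B). ■

The proof considers two instances that differ in one item, and a long run of customers who never reach that item. Such a run is equally unlikely under both instances, so it cannot tell them apart. It is nevertheless far more likely than any run that imitates a confusing pair. The reason is that $\gamma$ is shared between slots: a parameter vector that hides the item must also distort what happens higher up, where there is much more traffic.

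**Online Greedy Algorithm:** Before customer $t$, let $\hat\theta_j(t)$ be the fraction of heads among all observed flips of coin $j$, with a fixed initial value if there are none. Display a menu whose cell contains $\hat\theta(t)$.

This is the rule (1) applied to the estimates, with ties broken as by an infinitesimal perturbation. It differs from the listing in [1] in how it estimates patience. That listing keeps a separate estimate for each page, based on its first slot, and estimates $\gamma_0$ from the first page turn. Since (1) requires a common $\gamma$, we pool all observations of each quitting coin. Below, OGA means this pooled version.

**Theorem 3. [Greedy guarantee]** For any classes, any positive prices and any regular $\theta\in[b,1-b]^m$:

(i) $D(\theta)/E_{\rm OGA}(\theta)\le1200\log(1/b)$.

(ii) If $D(\theta)\le q/9$, then $D(\theta)/E_{\rm OGA}(\theta)\le4+6\sqrt{D(\theta)/(bq)}$. $\diamondsuit$

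Proof: Appendix (VII-C). ■

We have not optimized the constant in (i). For each class structure covered by Theorem 2, the two theorems give
$$\sup_{w}\ \inf_{A}\ \sup_{\theta\in[b,1-b]^m\text{ regular}}\frac{D(\theta)}{E_A(\theta)}=\Theta\big(\log(1/b)\big)\qquad(b\to0).$$
The implied constants are absolute, and OGA attains this order.

## V. A Sharp Example near Ties

When $\theta$ approaches a point of $(0,1)^m$ that lies in two cells, $D(\theta)$ tends to zero. By Theorem 3(ii), no convergent algorithm can then improve on OGA by more than a factor $4+o(1)$. This constant cannot be lowered.

**Theorem 4.** For every $\delta>0$ there are a single class of items, a vector $\theta$, and price vectors indexed by $\xi>0$, such that $\theta$ is regular for each $\xi$ and, as $\xi\to0$,
$$D(\theta)\to0\qquad\text{and}\qquad\limsup\frac{E_{\rm OGA}(\theta)}{D(\theta)}\le\frac14+\delta.\qquad\diamondsuit$$

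Proof: Appendix (VII-D). ■

In the example, the best item is expensive and rarely bought. Early bad luck sends it to the bottom, and it must then climb past the other items one at a time. The sample mean retains the early observations, so the same bad luck delays every stage of the climb.

## VI. Conclusion

Under LoA browsing with common patience, the benchmark exponent $D$ can be attained on any one instance, but in general not on all at once. The unavoidable worst-case loss is $\Theta(\log(1/b))$, and greedy ranking with pooled estimates matches this order for menus of every size. Its worst-case loss near ties is exactly 4. We leave open the leading constant in front of $\log(1/b)$, the behaviour at a fixed confidence level, and the extension to general browsing.

## VII. Appendix

For laws $P,Q$ on a finite set, let
$$H(Q,P)=1-\sum_l\sqrt{Q(l)P(l)}=\tfrac12\sum_l\big(\sqrt{Q(l)}-\sqrt{P(l)}\big)^2.$$
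We use the standard inequality $2H\le\mathrm{KL}$. It gives, for every outcome $l$ with $P(l)>0$,
$$\Big(\sqrt{Q(l)/P(l)}-1\Big)^2\le\frac{2H(Q,P)}{P(l)}\le\frac{\mathrm{KL}(Q\|P)}{P(l)}. \tag{4}$$

### A. Proof of theorem 1

We begin with a lemma that is also used for Theorem 2. Fix an algorithm $A$, a menu $\Pi$ and an arbitrary law $Q$ on $\{1,\dots,M+1\}$. Let $\mathbb Q^\theta_s$ be the law of the process in which the first $s$ customers follow $\theta$ and all later observations are independent draws from $Q$.

Say that $Q$ *holds* $\Pi$ if, for some $s$,
$$\mathbb Q_s^\theta\big(\Pi(t)=\Pi\text{ for all }t>s\big)>0 .$$
This property does not depend on $\theta\in(0,1)^m$, because all outcomes have positive probability under every such $\theta$.

**Lemma 5.** Let $\theta$ be regular. Then $E_A(\theta)\le\mathrm{KL}(Q\|P_{\theta,\Pi})$ in each of the following cases:

(a) $Q$ holds $\Pi$, and $\Pi\ne\Pi^*(\theta)$;

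(b) $Q$ does not hold $\Pi$, and $\Pi=\Pi^*(\theta)$.

*Proof.* Fix $k>\mathrm{KL}(Q\|P_{\theta,\Pi})$ and $\epsilon>0$. By the strong law of large numbers, there is a constant $c$, independent of $s$, such that the event
$$G=\Big\{\sum_{s<u<t}\log\frac{Q(Y_u)}{P_{\theta,\Pi}(Y_u)}\le c+kt\ \text{ for all }t>s\Big\}$$
has $\mathbb Q_s^\theta$-probability at least $1-\epsilon$. Let $B$ be an event determined by the history up to the choice of $\Pi(t)$, on which $\Pi(u)=\Pi$ for $s<u<t$. A change of measure gives
$$\mathbb Q_s^\theta(B\cap G)\le e^{c+kt}\,\mathbb P_\theta(B). \tag{5}$$

In case (a), choose $s$ and $\epsilon$ so that $\Pi$ is displayed forever after $s$ with probability at least $2\epsilon$. Apply (5) to $B=\{\Pi(u)=\Pi\text{ for }s<u\le t\}$. This gives $\mathbb P_\theta(\tau\ge t)\ge\epsilon e^{-c-kt}$, so $E_A(\theta)\le k$.

In case (b), take $\epsilon=\frac12$. Let $B_t$ be the event that $t$ is the first time after $s$ with $\Pi(t)\neq\Pi$. One of these events occurs $\mathbb Q_s^\theta$-almost surely. Summing (5) gives, for every $s$,
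$$\tfrac12\le\sum_{t>s}e^{c+kt}\,\mathbb P_\theta(\tau\ge t).$$
If $E_A(\theta)>k$, the right side tends to zero as $s\to\infty$, which is impossible. ■

*Upper bound in (i).* Let $A$ be convergent, and let $x$ be regular with $\Pi^*(x)=\Pi'\ne\Pi^*$. Convergence at $x$ implies that $P_{x,\Pi'}$ holds $\Pi'$ and that $P_{x,\Pi^*}$ does not hold $\Pi^*$. Lemma 5 gives
$$E_A(\theta)\le\min\{\mathrm{KL}_{\Pi'}(x),\mathrm{KL}_{\Pi^*}(x)\}.$$
By continuity this extends to all $x\in K_{\Pi'}$. Hence $E_A(\theta)\le D(\theta)$.

The confusing pairs form a compact set, which is nonempty by the construction in (ii) below. None has $x=\theta$, and $\mathrm{KL}_\Pi(x)=0$ forces $x=\theta$. So $D:=D(\theta)>0$.

*Attainment.* Define
$$L_t=\int_{[0,1]^m}\prod_{s\le t}\frac{P_{x,\Pi(s)}(Y_s)}{P_{\theta,\Pi(s)}(Y_s)}\,dx .$$
Show $\Pi^*$ to customer $t+1$ if $\log L_t<tD-t^{2/3}$. Otherwise show the greedy menu of Section IV. Under $\theta$, $L_t$ has mean one. By Markov's inequality, a mistake at time $t+1$ has probability at most $\exp(-tD+t^{2/3})$. Summing over later times shows that the exponent is at least $D$.

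It remains to prove convergence at an arbitrary regular $x$. Whatever menu is shown, each customer flips every coin with probability at least $q(x)$. So the estimates converge almost surely, and the greedy menu is eventually $\Pi^*(x)$. If $\Pi^*(x)=\Pi^*$, we are done.

Otherwise $(\Pi(s),x)$ is confusing for all large $s$. Restrict the integral to a cube of side $1/t$ around $x$, and apply Azuma's inequality with the Borel–Cantelli lemma. Almost surely,
$$\log L_t\ge\sum_{s\le t}\log\frac{P_{x,\Pi(s)}(Y_s)}{P_{\theta,\Pi(s)}(Y_s)}-O(\log t)\ge\sum_{s\le t}\mathrm{KL}_{\Pi(s)}(x)-o(t^{2/3})\ge tD-o(t^{2/3}).$$
Thus the greedy menu is eventually always shown.

*Part (ii).* Among the last three items of $\Pi^*$ (two, if $n=2$), there are two consecutive items that either share a page or are each alone on a page. Let $i$ be the earlier one, and obtain $x$ from $\theta$ by setting its attraction to zero.

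Exchanging the two items strictly increases revenue at $x$. Hence $x\notin K_{\Pi^*}$, and $(\Pi^*,x)$ is confusing. At most five coins occur from item $i$ onwards, so it is reached with probability at most $qb^{-5}$. By (3),
$$D\le qb^{-5}\,\mathrm{kl}(0,\beta_i)\le qb^{-5}\log(1/b).$$
The last claim follows from (2) and $q\le(1-b)^{2n-1}$. $\diamondsuit$

### B. Proof of theorem 2

Fix $c\in(0,\frac12)$. All asymptotic notation in this proof refers to $b\to0$ and is uniform in the class structure.

Let $\theta^+$ have all coordinates equal to $1-b$. Let $\theta^-$ be the same, except that $\beta_{n-1}=b$. Put
$$\Pi^+=(1,\dots,n),\qquad\Pi^-=(1,\dots,n-2,n,n-1),\qquad r=b^{M-1}.$$
Both are valid menus, since items $n-1$ and $n$ share a class.

*Step 1: the optimal menus are stable.* Call $x$ *close* to $\theta^\pm$ if each coordinate differs from that of $\theta^\pm$ by less than $b$, except possibly one attraction probability, which differs by less than $c$.

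Consider the products $\beta_iw_i$ at a close point of $(0,1)^m$, listed along $\Pi^\pm$. Each is at least $2(1-b-c)$ times the next, with one possible exception. For the last pair of $\Pi^-$, the ratio is at least
$$\min\Big\{\frac{1-2b}{2(b+c)},\ \frac{1-b-c}{4b}\Big\}.$$
For small $b$, all these ratios exceed a constant greater than one.

Since $1-\gamma<2b$, we have $h_i=(1+O(b))\beta_iw_i$. The first item $f$ of each page has $\beta_f>\frac12$ and at least half the largest price on that page. Each page has at least two items, so its index is $(1+O(b))\beta_fw_f$.

By (1), $\Pi^\pm$ is the unique optimum at every close point of $(0,1)^m$. In particular, $\Pi^*(\theta^\pm)=\Pi^\pm$. The close points form a relatively open subset of $[0,1]^m$, so no other cell contains any of them.

*Step 2: the benchmark is large.* Let $\theta$ be either $\theta^+$ or $\theta^-$. Suppose $(\Pi,x)$ is confusing and $\mathrm{KL}_\Pi(x)\le r\log(1/b)$.

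Consider only the first $M-2$ coins of $\Pi$. Under $\theta$, each outcome of this truncated experiment has probability at least $b^{M-2}=r/b$. Truncation does not increase the divergence. By (4), all its likelihood ratios are $1+O(\sqrt{b\log(1/b)})=1+o(1)$. Taking conditional probabilities, we obtain
$$\frac{x_j}{\theta_j}=1+o(1),\qquad\frac{1-x_j}{1-\theta_j}=1+o(1) \tag{6}$$
for every coin $j$ in the first $M-2$ positions.

The coin at position $M-1$ is $\gamma$. It occurs $n-C\ge2$ times in the menu, so it also satisfies (6). Let $i$ be the last item of $\Pi$. All coordinates of $x$ other than $x_i$ are therefore within $o(b)$ of $\theta$, and
$$P_{x,\Pi}(Y\ge M)\ge(1-o(1))\,r .$$
By Step 1, $x$ is not close to $\theta$, so $|x_i-\theta_i|\ge c$. As $\theta_i\in\{b,1-b\}$, this gives $\mathrm{kl}(x_i,\theta_i)\ge c\log(1/b)-\log2$. From (3) we conclude that
$$D(\theta^\pm)\ge(c-o(1))\,r\log(1/b). \tag{7}$$

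*Step 3: hiding the last item.* Under $\Pi^-$, the two instances agree on the first $M-1$ coins, and both reach the last coin with probability $r$. Let $Q$ be their common law conditioned on $Y\le M-1$. Then
$$\mathrm{KL}(Q\|P_{\theta^+,\Pi^-})=\mathrm{KL}(Q\|P_{\theta^-,\Pi^-})=-\log(1-r)=(1+o(1))\,r .$$
Choose $c>1/(2+\eta)$. By (7), for small $b$ the strict inequality
$$\mathrm{KL}(Q\|P_{\theta,\Pi^-})<\frac{2+\eta}{\log(1/b)}\,D(\theta) \tag{8}$$
holds at both $\theta^+$ and $\theta^-$.

Near a regular point the set of confusing pairs is constant, so both sides of (8) are continuous there. Hence (8) holds on nonempty open sets $U^\pm\subset(b,1-b)^m$ on which $\Pi^\pm$ is the unique optimum.

If $Q$ holds $\Pi^-$, Lemma 5(a) proves the theorem on $U^+$. If it does not, Lemma 5(b) proves it on $U^-$. $\diamondsuit$

### C. Proof of theorem 3

**Approach:** We bound the exponent of OGA by two Hellinger-type quantities, one for wrong menus and one for the right menu. We then compare both with $D=D(\theta)$. Theorem 1(ii) makes this comparison independent of $n$.

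Define
$$W_{x,\Pi}(Y)=\sum_{l\le\min(Y,M)}\mathrm{kl}(x_{j_l},\theta_{j_l}),$$
$$H_\Pi(x)=H(P_{x,\Pi},P_{\theta,\Pi}),\qquad F(x)=1-\mathbb E_{\theta,\Pi^*}\,e^{-W_{x,\Pi^*}(Y)}.$$
Let $H_0$ be the minimum of $H_\Pi(x)$ over confusing pairs. Let $F_0$ be the minimum of $F$ over $\mathcal K=\bigcup_{\Pi\ne\Pi^*}K_\Pi$.

*Step 1: $E_{\rm OGA}(\theta)\ge\min\{H_0,F_0/2\}$.* Fix a small $\epsilon>0$. For the analysis only, put $x(s)=\epsilon+(1-2\epsilon)\hat\theta(s)$ coordinatewise. Let $y=\hat\theta(t+1)$.

Consider a coin $j$ that the first $t$ customers flip $N$ times, with $S$ heads. Suppose its $i$-th flip is its $k$-th head. One customer makes at most $M$ flips. So the estimate in force was computed from at most $i$ flips, including at least $k-M$ heads.

The probability that the current $x_j(s)$ assigns to this head is thus at least $(1-2\epsilon)(k-M)/i$ if $k>M$. It is at least $\epsilon/i$ in any case. The same holds for tails. The product of these probabilities over all $N$ flips is at least
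$$\Big(\frac{\epsilon}{N+1}\Big)^{2M}(1-2\epsilon)^N\frac{S!\,(N-S)!}{N!}\ \ge\ \Big(\frac{\epsilon}{N+1}\Big)^{2M}(1-2\epsilon)^N\,y_j^S(1-y_j)^{N-S}.$$
Divide by $\theta_j^S(1-\theta_j)^{N-S}$, take logarithms and sum over coins. Since $S=Ny_j$, we get
$$\sum_{s\le t}\log\frac{P_{x(s),\Pi(s)}(Y_s)}{P_{\theta,\Pi(s)}(Y_s)}\ \ge\ \sum_{s\le t}W_{y,\Pi(s)}(Y_s)-e_t, \tag{9}$$
where $e_t=-Mt\log(1-2\epsilon)+2Mm\log((Mt+1)/\epsilon)$.

Now fix a deterministic $y\in\mathcal K$ and define
$$Z_t(y)=\prod_{s\le t}\sqrt{\frac{P_{x(s),\Pi(s)}(Y_s)}{P_{\theta,\Pi(s)}(Y_s)}}\ e^{-W_{y,\Pi(s)}(Y_s)/2}.$$
We bound the conditional mean of the $s$-th factor given the past.

- If $\Pi(s)\ne\Pi^*$, the mean is at most $1-H_{\Pi(s)}(x(s))$. The pair $(\Pi(s),\hat\theta(s))$ is confusing. By uniform continuity, the mean is at most $1-H_0+\nu(\epsilon)$, where $\nu(\epsilon)\downarrow0$ as $\epsilon\to0$.
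- If $\Pi(s)=\Pi^*$, the Cauchy–Schwarz inequality bounds the mean by $\sqrt{1-F(y)}\le1-F_0/2$.

Hence $\mathbb E Z_t(y)\le\exp\big(-t\min\{H_0,F_0/2\}+t\nu(\epsilon)\big)$.

A mistake at time $t+1$ requires $\hat\theta(t+1)=y$ for some $y\in\mathcal K$, and then $Z_t(y)\ge e^{-e_t/2}$ by (9). The estimate has at most $(Mt+1)^{2m}$ possible values. Markov's inequality and a union bound give
$$\mathbb P_\theta\big(\Pi(t+1)\ne\Pi^*\big)\le(Mt+1)^{2m}\exp\big(e_t/2+t\nu(\epsilon)-t\min\{H_0,F_0/2\}\big).$$
Summing over later times and letting $\epsilon\to0$ proves the claim.

*Step 2: a bound on $H_0$.* Put
$$\Lambda=1+\log\big(1+\sqrt{2D/(bq)}\big).$$
Let $(\Pi,x)$ be confusing with $H_\Pi(x)\le D$, and let $u_l=\sqrt{P_{x,\Pi}(l)/P_{\theta,\Pi}(l)}$. By (4), $u_l\le e^{\Lambda-1}$ for all $l$.

The function $g(u)=2u^2\log u-u^2+1$ has $g(1)=g'(1)=0$ and $g''(u)=4+4\log u$. So $g(u_l)\le2\Lambda(u_l-1)^2$, and
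$$D\le\mathrm{KL}_\Pi(x)=\sum_lP_{\theta,\Pi}(l)\,g(u_l)\le4\Lambda H_\Pi(x).$$
The inequality $D\le4\Lambda H_\Pi(x)$ is trivial when $H_\Pi(x)>D$. Therefore
$$H_0\ge D/(4\Lambda). \tag{10}$$

*Step 3: a bound on $F_0$.* Fix $x\in\mathcal K$, use the menu $\Pi^*$, and write $F=F(x)$. Let $L\in\{0,\dots,M\}$ be the largest index with $\sum_{l\le L}\mathrm{kl}(x_{j_l},\theta_{j_l})\le\frac1{16}$.

Let $K'$, $H'$ and $W'$ be the versions of $\mathrm{KL}$, $H$ and $W$ for the experiment truncated after $L$ coins. Then $W'\le\min\{W,\frac1{16}\}$ and $K'=\mathbb E_xW'$. The triangle inequality in $\ell^2$ gives
$$\sqrt{K'}\le\sqrt{\mathbb E_\theta W'}+\sqrt{2H'/16}\le\sqrt{\mathbb E_\theta W'}+\tfrac14\sqrt{K'}.$$
Since $1-e^{-u}\ge\frac{31}{32}u$ on $[0,\frac1{16}]$, it follows that
$$2H'\le K'\le\tfrac{16}9\,\mathbb E_\theta W'\le2F.$$
If $L=M$, then $D\le K'\le2F$.

Suppose $L<M$. Let $R$ and $R'$ be the probabilities of $\{Y>L\}$ under $\theta$ and $x$. On this event $W>\frac1{16}$, so $F\ge R/17\ge q/17$. Also $\sqrt{R'}\le\sqrt R+\sqrt{2H'}$. Hence
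$$H_0\le H_{\Pi^*}(x)\le H'+\sqrt{RR'}\le H'+R+\sqrt{2H'R}\le(18+\sqrt{34})F\le24F.$$
Together with (10), the two cases give
$$\frac{F_0}2\ge\min\Big\{\frac D4,\ \max\Big\{\frac q{34},\frac D{192\Lambda}\Big\}\Big\}. \tag{11}$$

*Step 4: conclusion.* Step 1, (10) and (11) give $E_{\rm OGA}\ge D/(192\Lambda)$. By Theorem 1(ii), $2D/(bq)\le2b^{-6}\log(1/b)\le b^{-7}$. Thus
$$\Lambda\le1+\log2+\tfrac72\log(1/b)\le6\log(1/b),$$
which proves (i).

If $D\le q/9$, then $q/34\ge D/4$, so $E_{\rm OGA}\ge D/(4\Lambda)$. Part (ii) follows from $\log(1+u)\le u$. $\diamondsuit$

### D. Proof of theorem 4

*Construction.* Fix $\lambda,\eta\in(0,1)$ and an integer $L\ge2$. The page has items $0,1,\dots,L$. Set $\gamma=\beta_1=\dots=\beta_L=1-\sqrt\lambda$, so that a customer moves past each of the items $1,\dots,L$ with probability $\lambda$. We choose $\beta_0\le\frac12$ below.

Write $\log h_i=\log w_i+\phi(\beta_i,\gamma)$, where
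$$\phi(u,g)=\log\frac{u}{g+u-gu}$$
is increasing and concave in $u$. Choose the prices so that
$$\log h_k=\log h_0-\xi\Delta_k,\qquad\Delta_k=\lambda^{-k/2},\qquad1\le k\le L.$$
The unique optimal menu is $(0,1,\dots,L)$.

Put $a=\partial_u\phi(\beta_0,\gamma)$ and $\omega=1/(2\beta_0(1-\beta_0)a^2)$. Then
$$\mathrm{kl}(\beta_0-v/a,\beta_0)=(1+o(1))\,\omega v^2\qquad(v\to0). \tag{12}$$
As $\beta_0\to0$ we have $a\beta_0\to1$, so $\omega\to0$. Lowering $\beta_0$ by $2\xi\Delta_1/a$ changes the optimal menu, so $D=O(\xi^2)$.

*Step 1: a lower bound on $D$.* Let $(\Pi,x)$ be confusing with $\mathrm{KL}_\Pi(x)\le\omega\xi^2$, and let $\xi\to0$. By (4), the probability of reaching each coin under $x$ is $1+o(1)$ times that under $\theta$. The latter is at least $q\ge\lambda^L/2$. By (3) and Pinsker's inequality,
$$|x_j-\theta_j|\le\xi\sqrt{2\omega/\lambda^L}\quad\text{for all }j.$$

We have $|\partial_u\phi|\le1/u$ and $|\partial_g\phi|\le1/g$. So the coordinates other than $x_0$ move each log-index by at most $c_1\sqrt\omega\,\xi$, where $c_1$ depends only on $\lambda$ and $L$. Fix $\beta_0$ so small that
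$$2c_1\sqrt\omega<\min\{\eta,\Delta_2-\Delta_1\}.$$

Items $1,\dots,L$ then keep their strict order at $x$. The menu $\Pi'\ne\Pi^*$ of Definition III.1 must therefore place item 0 directly behind some item $k\ge1$. This requires
$$\phi(x_0,\gamma)\le\phi(\beta_0,\gamma)-(1-\eta)\xi\Delta_k .$$
Under $\theta$, item 0 is reached with probability at least $\lambda^k$ in both $\Pi'$ and $\Pi^*$. Since $\lambda^k\Delta_k^2=1$, (3) and (12) give
$$D\ge(1-o(1))(1-\eta)^2\omega\xi^2. \tag{13}$$

*Step 2: a slow climb.* Fix a small $\xi$ and put $\mu=(1+\eta)\xi/a$. Define
$$f(s)=\begin{cases}\Delta_L,&0\le s\le\lambda^L,\\[2pt] 1/(2\sqrt s),&\lambda^L<s\le\lambda.\end{cases}$$
Then
$$\frac1s\int_0^sf=\frac1{\sqrt s}\quad(\lambda^L\le s\le\lambda),\qquad\int_0^\lambda f^2=1+\frac{L-1}4\log\frac1\lambda .$$

Generate an independent sequence of flips for each coin in advance, to be used in order. Let $\mathbb Q_N$ differ from $\mathbb P_\theta$ only in the first $\lfloor\lambda N\rfloor$ flips of the coin of item 0. The $i$-th of these has heads probability $\beta_0-\mu f(i/N)$.

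With $\mathbb Q_N$-probability tending to one as $N\to\infty$, the following three statements hold.

1. For all $i\in[\lambda^LN,\lambda N]$, the mean of the first $i$ flips of item 0 is $\beta_0-\mu\sqrt{N/i}+o(1)$. This follows from Hoeffding's inequality.
2. For all $t\ge\lambda^LN$, every other estimate is within $o(1)$ of its true value. This holds because each customer flips all coins with conditional probability at least $q$.
3. Let $J_t$ indicate that customer $t$ views item 0, and let $R_t\ge\lambda^L$ be its conditional mean given the past. Then $\sum_{s\le t}J_s/R_s=(1+o(1))t$ for all $t\ge\lambda^LN$. This follows from Azuma's inequality.

Suppose that item 0 has been viewed between $\lambda^{k+1}N$ and $\lambda^kN$ times before customer $t$, where $1\le k<L$. By statements 1 and 2 and the concavity of $\phi$, its estimated log-index is at most $\log h_0-(1+\eta)\xi\Delta_k+o(1)$. So OGA places it behind items $1,\dots,k$, and $R_t\le\lambda^k$.

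Let $T$ be the customer who makes the $\lfloor\lambda N\rfloor$-th view of item 0. This customer sees a wrong menu. By statement 3,
$$(1+o(1))\,T\ge\sum_{k=1}^{L-1}(\lambda^k-\lambda^{k+1})N\lambda^{-k}-O(1)=(L-1)(1-\lambda)N-O(1).$$
Thus $\mathbb Q_N(\tau\ge t_N)\to1$ for $t_N=\lfloor(1-\eta)(L-1)(1-\lambda)N\rfloor$.

*Step 3: conclusion.* The data-processing inequality gives
$$\mathbb Q_N(\tau\ge t_N)\log\frac1{\mathbb P_\theta(\tau\ge t_N)}\le\mathrm{KL}(\mathbb Q_N\|\mathbb P_\theta)+\log2=N\int_0^\lambda\mathrm{kl}(\beta_0-\mu f(s),\beta_0)\,ds+o(N).$$
Divide by $t_N$, let $N\to\infty$, and then let $\xi\to0$. Using (12) and (13),
$$\limsup_{\xi\to0}\frac{E_{\rm OGA}(\theta)}{D(\theta)}\le\frac{(1+\eta)^2}{(1-\eta)^3}\left[\frac1{(L-1)(1-\lambda)}+\frac{\log(1/\lambda)}{4(1-\lambda)}\right].$$
The right side is below $\frac14+\delta$ if $\eta$ is small, $\lambda$ is close to one, and $L$ is then taken large. $\diamondsuit$
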